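# Global Decentralization of Smooth Nonlinear Feedback by Memoryless Time-Varying Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks when a trajectory of a nonlinear input-affine network can be stabilized by memoryless controllers that see only their own node and its neighbours. Suppose that the measurement graph is strongly connected and that the input of every node can act along a constant nonzero direction. It is proved that any smooth centralized feedback law that stabilizes the trajectory globally, exponentially and uniformly in the initial time can be replaced by a smooth time-varying law in which each node uses its own state and one scalar from each neighbour. Stability remains global and exponential, with an arbitrarily small loss in rate and overshoot. No separable metric is needed, and the smooth drift is subject to no growth, monotonicity or sparsity condition. When some nodes have no input, the graphs on which this holds for all such networks are characterized exactly. The price is a common clock and large oscillatory inputs. Examples show that the time dependence cannot be removed, and that nonvanishing input matrices alone are not enough.

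## I. Introduction

A controller for a large network is usually required to compute each input from nearby measurements. The basic question is which stabilizable networks remain stabilizable under this constraint.

Stein Shiromoto and Manchester [1] posed the problem for nonlinear input-affine networks on strongly connected graphs. They asked for global exponential convergence to a given trajectory, using memoryless controllers that measure adjacent nodes only. Their solution requires a control-contraction metric [2] that is a sum of metrics on the individual nodes. Such metrics exist for some monotone networks [3], [4], and the question of how restrictive separability is was raised again in [3].

For linear systems, the obstruction to time-invariant decentralized control is a fixed mode [5]. Time-varying controllers with memory can remove some of these modes, because the stations can signal to one another through the plant [6]–[8]. Lie brackets have recently been used to build stable time-varying linear systems with a given sparsity pattern [9].

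The closest nonlinear work is that of Michalowsky, Gharesifard and Ebenbauer [10] on distributed optimization. They write nonlocal vector fields as Lie brackets of local ones along paths of the graph, and realize the brackets by fast oscillations [11], [12]. That idea is used here too. By itself it gives semiglobal practical stability [13], [14], and global versions need further global assumptions on the vector fields [15]. The difficulty is that the frequency must grow with the size of the whole state. No node knows that size, so the nodes cannot simply agree on a state-dependent frequency.

This paper overcomes that difficulty. Suppose that the graph is strongly connected and that every node has a constant input direction. It is shown that, within the class of smooth time-varying laws, the problem of [1] is solvable if and only if it is solvable without any information constraint. More generally, every smooth centralized closed loop can be reproduced on the whole state space, up to a change of variables close to the identity and an error below any prescribed positive continuous function.

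Two devices make the result global. First, a node that sees a large error briefly displaces its own state. The displacement spreads along the graph and activates, at the other nodes, a faster layer of the controller that is otherwise dormant. Second, each layer cancels the effect of the slower layers in the region where they are no longer accurate. Only finitely many layers act on any bounded set, so their sum is smooth.

The result concerns existence. Unlike the controller of [1], the law obtained here needs a common clock and is designed offline from the whole model and the whole target. No bound on its inputs is claimed.

*Outline.* Section II states the problem and collects preliminaries. Section III contains the main results and their proofs. Section IV gives two examples, and Section V discusses what remains open.

## II. Problem Formulation

*Notation.* The Euclidean norm and its induced matrix norm are written $|\cdot|$. The Jacobian with respect to the state is $D$, the derivative along a vector field $X$ is $\partial_X$, and $[X,Y]=DY\,X-DX\,Y$. A smooth function $\theta:\mathbb R\to[0,1]$ is fixed, with $\theta=0$ on $(-\infty,1]$, $\theta=1$ on $[2,\infty)$ and $|\theta'|\le2$.

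Consider a directed graph with nodes $1,\dots,N$. An edge from $j$ to $i$ means that node $i$ measures the state of node $j$, which is then called a *neighbour* of $i$. The dynamics are

$$\dot x_i=f_i(x)+B_i(x_i)u_i,\qquad x_i\in\mathbb R^{n_i},\quad u_i\in\mathbb R^{m_i},\tag{1}$$

with $f_i$ and $B_i$ smooth. In stacked form, $\dot x=f(x)+B(x)u$ on $\mathbb R^n$. In [1], $f_i$ depends only on node $i$ and its neighbours, but this is not required here. A node is *actuated* if $m_i\ge1$. The set $\mathscr A$ of actuated nodes is assumed nonempty.

A *target* is a solution $(x^*,u^*)$ of (1) defined for all $t\ge0$, with $u^*$ locally essentially bounded. The error is $\xi=x-x^*(t)$.

**Definition 1.** A *smooth feedback law* is a control $u=u^*(t)+k(t,\xi)$ with $k(t,0)=0$, where $k$ and its $\xi$-derivatives of all orders are continuous in $(t,\xi)$. It *stabilizes the target with overshoot $C$ and rate $\lambda>0$* if every closed-loop solution, starting from any state at any time $s\ge0$, exists for all $t\ge s$ and satisfies

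$$|\xi(t)|\le Ce^{-\lambda(t-s)}|\xi(s)|.\tag{2}$$

**Problem 1.** Given a target, find a smooth feedback law such that

- **P₁.** it stabilizes the target with some overshoot and some rate;
- **P₂.** each $k_i$ depends only on $t$, on $\xi_i$ and on the errors of the neighbours of $i$.

This is Problem 1 of [1] with three points made specific. The law is smooth in the state, the estimate is uniform in the initial time, and time may enter explicitly. In [1], time enters only through the target.

The closed loop is written

$$\dot\xi=F_k(t,\xi):=g(t,\xi)+B(x^*+\xi)k(t,\xi),$$

where $g=f(x^*+\xi)-f(x^*)+(B(x^*+\xi)-B(x^*))u^*$.

*Preliminaries.* One source of laws satisfying P₁ is the following case of the main result of [2].

**Proposition 1.** *Let $M$ be a smooth metric with $\underline mI\preceq M\preceq\overline mI$, $\underline m>0$, for which the columns of $B$ are Killing fields. Suppose that, for a smooth function $\rho$ and some $\lambda>0$,*

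$$\partial_fM+Df^\top M+M\,Df-\rho MBB^\top M\preceq-2\lambda M .$$

*Suppose also that $M$ has no conjugate points, and let $\gamma:[0,1]\to\mathbb R^n$ be the geodesic from $x^*(t)$ to $x$. Then $k=-\frac12\int_0^1(\rho B^\top M)(\gamma)\,\gamma'\,ds$ is a smooth feedback law that stabilizes the target with overshoot $\sqrt{\overline m/\underline m}$ and rate $\lambda$.*

The absence of conjugate points serves only to make $\gamma$ unique and smooth in its endpoints, by the Cartan–Hadamard argument [16, Ch. 7]. It holds for constant metrics and for metrics of nonpositive curvature.

The constructions are carried out on one unit time interval. Let $\mathfrak X$ be the space of vector fields $F(t,\xi)$ on $[0,1]\times\mathbb R^n$ that are measurable in $t$, smooth in $\xi$ and zero at $\xi=0$, with every $\xi$-derivative bounded on bounded sets. Statements about such fields hold for almost every $t$. Put

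$$\|F\|=\sup_{t,\xi}|DF(t,\xi)|\in[0,\infty],$$

so that $|F(t,\xi)|\le\|F\|\,|\xi|$.

A *change of variables* is a family of diffeomorphisms $\Psi_t=\mathrm{id}+\int_0^tH(s,\cdot)\,ds$ with $H\in\mathfrak X$ and $\Psi_1=\mathrm{id}$. It is *supported* in a set if it is the identity outside that set. A smooth map with $\|\Psi-\mathrm{id}\|<1$ is automatically a diffeomorphism. The substitution $\xi=\Psi_t(\zeta)$ turns $\dot\xi=F$ into $\dot\zeta=\Psi^\sharp F$, where

$$\Psi^\sharp F=(D\Psi)^{-1}\,(F\circ\Psi-\partial_t\Psi).\tag{3}$$

For compactly supported $\Phi$ and $\Psi$, the chain rule gives

$$\begin{aligned}(\Phi\circ\Psi)^\sharp F&=\Psi^\sharp(\Phi^\sharp F),\\ \|\Psi^\sharp F-\Psi^\sharp G\|&\le C_\Psi\|F-G\|,\\ 1+\|\Phi\circ\Psi-\mathrm{id}\|&\le(1+\|\Phi-\mathrm{id}\|)(1+\|\Psi-\mathrm{id}\|),\end{aligned}\tag{4}$$

where $C_\Psi<\infty$ depends only on $\Psi$.

## III. Signalling Through the Plant

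**Assumption 1.** For every $i\in\mathscr A$ there are a unit vector $b_i\in\mathbb R^{n_i}$ and a smooth function $\beta_i$ such that $B_i(x_i)\beta_i(x_i)=b_i$ for all $x_i$.

**Assumption 2.** The subgraph induced by $\mathscr A$ is strongly connected, and every unactuated node is a neighbour of some actuated node.

Assumption 1 holds, for instance, if each $B_i$ has one constant nonzero column. If all nodes are actuated, Assumption 2 is the strong connectivity assumed in [1].

**Definition 2.** The *signal* of an actuated node $j$ is the scalar $z_j=b_j^\top\xi_j$. A smooth feedback law is *local* if each $k_i$ depends only on $t$, on $\xi_i$, on the signals of the actuated neighbours of $i$, and on the errors of its unactuated neighbours.

Local laws satisfy P₂. The main result is the following.

**Theorem 1.** *Under Assumptions 1 and 2, Problem 1 is solvable if and only if some smooth feedback law satisfies P₁. More precisely, let a smooth law $k$ stabilize the target with overshoot $C$ and rate $\lambda$. For every $C'>C$ and $\lambda'\in(0,\lambda)$, there is a local law $\tilde k$ that stabilizes it with overshoot $C'$ and rate $\lambda'$. If $x^*$, $u^*$ and $k$ are constant or $1$-periodic in $t$, then $\tilde k$ can be chosen $1$-periodic.*

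It is deduced from an approximation theorem that involves no stability hypothesis.

**Theorem 2.** *Let Assumptions 1 and 2 hold. Let $k$ be a smooth feedback law, let $\varepsilon\in(0,1)$, and let $\eta(t,\zeta)$ be continuous and positive. Then there are a local law $\tilde k$ and diffeomorphisms $\Psi_t$ of $\mathbb R^n$, locally Lipschitz in $t\ge0$, such that*

$$\Psi_t(0)=0,\qquad|D\Psi_t-I|\le\varepsilon,\qquad\Psi^\sharp F_{\tilde k}=F_k+E,$$

*where, on the whole state space,*

$$|E(t,\zeta)|\le\eta(t,\zeta)|\zeta|,\qquad|DE(t,\zeta)|\le\eta(t,\zeta).\tag{5}$$

*If $x^*$, $u^*$, $k$ and $\eta$ are $1$-periodic in $t$, then $\tilde k$ and $\Psi$ can be chosen $1$-periodic.*

*Proof of Theorem 2.* If only one node is actuated, $k$ is already local. Assume therefore that at least two are. It suffices to construct $\tilde k$ and $\Psi$ on $[0,1]$, with $\tilde k=0$ and $\Psi=\mathrm{id}$ at both ends. The construction is then repeated on each unit interval, identically in the periodic case.

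The *directions* of node $i$ are $b_i$ and the columns of $B_i(x_i^*(t)+\xi_i)$, each placed in the $i$-th block of $\mathbb R^n$. They depend only on $(t,\xi_i)$, and their $\xi$-derivatives are locally Lipschitz in $t$.

A *control field* is a sum $\sum_c\phi_c\,c$ over all directions. Its scalar coefficients $\phi_c$ have the regularity of Definition 1 and vanish at $\xi=0$. Statements about the support or the vanishing of a control field refer to its coefficients. It is *local* if the coefficients at each node depend only on the variables allowed in Definition 2. By Assumption 1, every local control field is produced by a local law.

The proof has four steps. The first two adapt the bracket technique of [10]–[12], organized in the manner of the Lie saturate [17]. The third constructs one layer of the controller, and the fourth superposes the layers.

***First step: brackets.*** Fix $0\le r<S$ and put

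$$\mathbf A=\{r\le|\xi|\le2S\},\qquad\chi(\xi)=1-\theta(|\xi|/S).$$

Let $\mathfrak L$ be the vector space of control fields that are supported in $\mathbf A$ and have the form $P+Q$, where

- $P$ is a local control field that vanishes for $|\xi|\le r$ and for $t\in\{0,1\}$;
- $Q$ is a control field that vanishes for $|\xi|\le S$.

In particular, $\chi P\in\mathfrak L$ for every such $P$.

Call $Z\in\mathfrak X$ *imitable* if, for every $F\in\mathfrak X$ and $\delta>0$, there are $L\in\mathfrak L$ and a change of variables $\Phi$ supported in $\mathbf A$ such that

$$\|\Phi-\mathrm{id}\|<\delta,\qquad\|\Phi^\sharp(F+L)-(F+Z)\|<\delta .$$

Elements of $\mathfrak L$ are imitable, and so are limits of imitable fields in $\|\cdot\|$.

The relations (4) give a *substitution rule*. Suppose that $Z$ is imitable, that $\Psi$ is supported in $\mathbf A$, and that

$$\|\Psi-\mathrm{id}\|<\delta_1,\qquad\|\Psi^\sharp(F+Z)-G\|<\delta_2 .$$

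Then both inequalities remain true with $Z$ replaced by some $L\in\mathfrak L$ and $\Psi$ replaced by $\Phi\circ\Psi$. It suffices to take $\delta$ small enough in the definition.

Sums of imitable fields are imitable. To see this, imitate $Z_1$ with $F+Z_2$ in place of $F$, and then substitute for $Z_2$.

Call $Z$ *available* if it is supported in $\mathbf A$, its $\xi$-derivatives are Lipschitz in $t$, and $a(t)Z$ is imitable for every $a\in C_c^\infty(0,1)$. Available fields form a vector space.

**Claim 1.** *The bracket of two available fields is available.*

Let $X_0,Y_0$ be available and let $a\in C_c^\infty(0,1)$. Choose $\tilde a\in C_c^\infty(0,1)$ equal to one on the support of $a$. Put $X=aX_0$ and $Y=\tilde aY_0$, so that $[X,Y]=a[X_0,Y_0]$. With $s=\omega t$, define

$$\begin{aligned}W&=\sqrt2\,(X\cos s+Y\sin s),\qquad U=\sqrt2\,(X\sin s-Y\cos s),\\ U_2&=-\tfrac12(DX\,X-DY\,Y)\cos2s-\tfrac12(DX\,Y+DY\,X)\sin2s .\end{aligned}$$

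Then $\partial_sU=W$ and $DW\,U-\partial_sU_2=[X,Y]$. For large $\omega$, the map $\Psi=\mathrm{id}+\omega^{-1/2}U+\omega^{-1}U_2$ is a change of variables supported in $\mathbf A$, and

$$\begin{aligned}\omega^{1/2}W\circ\Psi&=\omega^{1/2}W+DW\,U+O(\omega^{-1/2}),\\ \partial_t\Psi&=\omega^{1/2}W+\partial_sU_2+O(\omega^{-1/2}),\end{aligned}$$

with remainders measured in $\|\cdot\|$. By (3),

$$\Psi^\sharp(F+\omega^{1/2}W)=F+[X,Y]+O(\omega^{-1/2}).\tag{6}$$

For fixed $\omega$, the field $\omega^{1/2}W$ is imitable. Claim 1 follows from the substitution rule.

***Second step: relaying along a tree.*** For $i\in\mathscr A$, let

$$\Omega_i=\{\xi:\ |z_j|\ge4r\ \text{ for all }j\in\mathscr A\setminus\{i\}\}.$$

If $r=0$, this is the whole space.

**Claim 2.** *Let $c$ be a direction of node $i$, and let $\phi$ be a coefficient supported in $\Omega_i\cap\{|\xi|\le S\}$. Then $a\phi c$ is imitable for every $a\in C_c^\infty(0,1)$.*

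If $r>0$, put $\sigma(z)=\theta(|z|/(2r))$ and $h(z)=z\,\theta(|z|/r)$. If $r=0$, put $\sigma=1$ and $h(z)=z$. In both cases $h(z)=0$ for $|z|\le r$, $\sigma h'=\sigma$, and

$$\phi=\chi\,\phi\prod_{j\in\mathscr A\setminus\{i\}}\sigma(z_j).$$

On the right-hand side, approximate $\phi$ by polynomials in $(t,\xi)$ that vanish at $\xi=0$, uniformly together with first $\xi$-derivatives on $[0,1]\times\{|\xi|\le2S\}$. It then suffices to prove that

$$\chi\,\pi_1(\xi_1)\cdots\pi_N(\xi_N)\,c\tag{7}$$

is available. Here each $\pi_l$ is a monomial, multiplied by $\sigma(z_l)$ if $l\in\mathscr A\setminus\{i\}$, and at least one monomial is nonconstant. Each $\pi_l$ either equals one identically or vanishes at zero.

By Assumption 2, the graph has a spanning tree directed towards the root $i$ in which all unactuated nodes are leaves. Repeatedly delete leaves $l\ne i$ with $\pi_l\equiv1$. If $r>0$, no actuated node is deleted. For each remaining node $j$, let $\alpha_j$ be the product of the $\pi_l$ over the subtree rooted at $j$.

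It is shown by induction from the leaves that $\chi\alpha_jc'$ is available for every remaining actuated node $j$ and every direction $c'$ of $j$. The case $j=i$ gives (7).

Let $l_1,\dots,l_p$ be the actuated children of $j$. Let $\pi$ be the product of $\pi_j$ and the factors of its unactuated children. For $0\le\nu\le p$, put

$$\psi_\nu=\pi\,\alpha_{l_1}\cdots\alpha_{l_\nu}\,h(z_{l_{\nu+1}})\cdots h(z_{l_p}),$$

so that $\psi_p=\alpha_j$. The field $\psi_0c'$ is local. It vanishes for $|\xi|\le r$, for one of three reasons.

- If $p\ge1$, it contains a factor $h$.
- If $p=0$ and $r>0$, then $j\neq i$, because the root has an actuated child. Hence it contains $\sigma(z_j)$.
- If $p=0$ and $r=0$, it contains the nonconstant monomial of a leaf.

Thus $\chi\psi_0c'$ is available.

Suppose that $\chi\psi_{\nu-1}c'$ is available, and let $l=l_\nu$. By the induction hypothesis and Claim 1, so is

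$$[\chi\alpha_lb_l,\ \chi\psi_{\nu-1}c']=\chi\alpha_l\,\partial_{b_l}(\chi\psi_{\nu-1})\,c'-\chi\psi_{\nu-1}\,\partial_{c'}(\chi\alpha_l)\,b_l .\tag{8}$$

The identity holds because $b_l$ and $c'$ belong to different nodes and so commute.

For $|\xi|\le S$, the second coefficient in (8) is zero, since $\alpha_l$ does not depend on $\xi_j$. The first is $\psi_\nu h'(z_l)=\psi_\nu$, since $\alpha_l$ contains $\sigma(z_l)$. Hence $\chi\psi_\nu c'$ differs from (8) by a control field supported in $\{S\le|\xi|\le2S\}$. This difference is available, because its multiples by functions $a(t)$ lie in $\mathfrak L$. So $\chi\psi_\nu c'$ is available, and Claim 2 follows.

***Third step: one layer.***

**Claim 3.** *For every $\varepsilon\in(0,1)$ there is $\Lambda(\varepsilon)\ge1$ with the following property. Let $r\ge0$, $R>\Lambda r$ and $S=4R$, and let $Z$ be a control field that vanishes for $|\xi|\le\Lambda r$. For every $F\in\mathfrak X$ and $\delta>0$, there are*

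- *a local control field $P$ that vanishes for $|\xi|\le r$ and for $t\in\{0,1\}$,*
- *a control field $Z^+$ that vanishes for $|\xi|\le R$,*
- *a change of variables $\Psi$ supported in $\mathbf A$, with $\|\Psi-\mathrm{id}\|<\varepsilon$,*

*such that $\Psi^\sharp(F+P+Z^+)-(F+Z)$ is supported in $\mathbf A$ and has norm less than $\delta$.*

The part $\theta(|\xi|/R)Z$ can be absorbed into $F$ and returned to $Z^+$ at the end. Assume therefore that $Z$ is supported in $\{\Lambda r\le|\xi|\le2R\}$. It then suffices to find a suitable $P+Z^+\in\mathfrak L$. Choose $q\in(0,1)$ and $\Lambda$ with

$$e^{10(N+1)q}<1+\varepsilon/2,\qquad\Lambda=5\sqrt N\,q^{-N}.$$

*Activation.* Let $r>0$, and fix $i\in\mathscr A$ and a point $\xi^0$ with $\Lambda r\le|\xi^0|\le2R$. The point will be carried into the interior of $\Omega_i$ by at most $N+1$ moves.

A *move* of node $j\in\mathscr A$ has a *trigger* $y$, which is one of the errors or signals that $j$ may use. Let $d\in[4r,S]$ be the value of $|y|$ at the current point. The move is the unit-time flow of

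$$\pm\,q\,d\;\chi(\xi)\,\theta(4|y|/d)\,b_j,\tag{9}$$

with the sign chosen to increase $|z_j|$ at the current point.

The field (9) is $\chi$ times a local field that vanishes for $|\xi|\le r$. Its norm is at most $8q+2qd/S\le10q$. Hence, throughout $N+1$ moves, the accumulated diffeomorphism stays within $\varepsilon/2$ of the identity in $\|\cdot\|$. In particular, the current point stays in $\{|\xi|<3R\}$, where $\chi=1$. During a move, $|y|\ge d$ along the path of the current point. Near that point, the move is therefore the translation by $\pm qd\,b_j$.

Some node $l$ has $|\xi_l^0|\ge5rq^{-N}$. Make the following moves.

1. With trigger $\xi_l$, move node $l$ if it is actuated. Otherwise move an actuated node that measures $l$.
2. Move every other actuated node once. Its trigger is the signal of a neighbour that has already moved. Assumption 2 provides a suitable order.
3. Run the move of node $i$ backwards.

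After the first two items, all signals have modulus at least $q^N|\xi^0_l|\ge5r$, and every trigger used had $d\ge5r$. Neither $\xi_i$ nor the trigger of node $i$ has changed since the end of its move. The last item is therefore the opposite translation near the current point.

The composition $T$ of the moves is thus a translation near $\xi^0$. It leaves $\xi_i$ unchanged there and takes $\xi^0$ into the interior of $\Omega_i\cap\{|\xi|\le S\}$.

By compactness and a partition of unity, $Z$ is a finite sum of fields $Z_\kappa=\phi_\kappa c_\kappa$ with the following property. If $c_\kappa$ belongs to node $i$, there is a composition of moves $T_\kappa$ that equals a translation $\tau_\kappa$ near the support of $\phi_\kappa$. This translation has zero $i$-th block and takes that support into $\Omega_i\cap\{|\xi|\le S\}$. Put

$$\tilde Z_\kappa(t,\xi)=\phi_\kappa(t,\xi-\tau_\kappa)\,c_\kappa(t,\xi).$$

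Claim 2 applies to $\tilde Z_\kappa$. Since $c_\kappa$ depends only on $(t,\xi_i)$,

$$(DT_\kappa)^{-1}\,\tilde Z_\kappa\circ T_\kappa=Z_\kappa .\tag{10}$$

If $r=0$, the same statements hold with no moves and $T_\kappa=\mathrm{id}$.

*Scheduling.* Let $\Delta\in(0,1)$. Multiply the fields (9) and their negatives by smooth nonnegative functions of a variable $s$, with integral one and disjoint supports in $(0,\Delta)$, and add the products. This can be arranged to give a field $J(s,\xi)$ whose flow $\Theta_s$ does the following for each $\kappa$ in turn. It goes from the identity to $T_\kappa$, rests there, and retraces its path to the identity.

Let $a_\kappa(s)\ge0$ be smooth, with integral one, and supported inside the $\kappa$-th rest interval. Extend $J$, $\Theta$ and $a_\kappa$ with period one. For a positive integer $\omega$, put

$$G=F+\omega J(\omega t,\cdot)+\sum_\kappa a_\kappa(\omega t)\tilde Z_\kappa .\tag{11}$$

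The change of variables $\Theta_{\omega t}$ is supported in $\mathbf A$ and is within $\varepsilon/2$ of the identity. By (3) and (10), it transforms $G$ into $F+H$, where

$$H=\Big((D\Theta_{\omega t})^{-1}F\circ\Theta_{\omega t}-F\Big)+\sum_\kappa a_\kappa(\omega t)Z_\kappa .$$

The field $H$ is supported in $\mathbf A$. The term in parentheses vanishes except during a fraction $\Delta$ of each period. Its norm is at most a constant $C_0$ independent of $\Delta$ and $\omega$, because $\Theta$ runs through a fixed compact family of diffeomorphisms.

Let $\bar H$ be obtained by averaging $H$ in time over each of the $\omega$ periods. By uniform continuity of $DZ_\kappa$,

$$\|\bar H-Z\|\le C_0\Delta+o(1)\qquad\text{as }\omega\to\infty .$$

Fix $\Delta$ with $C_0\Delta<\delta/2$, and put $\Gamma_t=\mathrm{id}+\int_0^t(H-\bar H)$. This map is the identity at the end of every period. The $\xi$-derivatives of $H$ are bounded independently of $\omega$, so $\Gamma-\mathrm{id}$ and its first two $\xi$-derivatives are $O(1/\omega)$. Hence

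$$\Gamma^\sharp(F+H)=(D\Gamma)^{-1}\big((F+H)\circ\Gamma-H+\bar H\big)=F+\bar H+O(1/\omega).$$

For large $\omega$, the change of variables $\Psi_t=\Theta_{\omega t}\circ\Gamma_t$ therefore satisfies

$$\|\Psi-\mathrm{id}\|<\varepsilon,\qquad\|\Psi^\sharp G-(F+Z)\|<\delta .$$

In (11), the second term belongs to $\mathfrak L$, and the sum is imitable by Claim 2. The substitution rule replaces the sum by an element of $\mathfrak L$. All fields added to $F$, and all changes of variables, are supported in $\mathbf A$. This proves Claim 3.

***Fourth step: superposition.*** Choose $\varepsilon_\ell>0$ with $\prod_{\ell\ge0}(1+\varepsilon_\ell)\le1+\varepsilon$, and radii

$$R_\ell>\max\{\ell\,\Lambda(\varepsilon_\ell),\ (\ell+1)\,\Lambda(\varepsilon_{\ell+1})\}.$$

Start from the control field $Z_0=B(x^*+\xi)k$. At stage $\ell\ge0$, apply Claim 3 with $\varepsilon_\ell$, $r=\ell$, $R=R_\ell$, $Z=Z_\ell$ and $F=g+P_0+\dots+P_{\ell-1}$. Call the results $P_\ell$, $Z_{\ell+1}$ and $\Psi^{(\ell)}$. By the choice of $R_\ell$, the field $Z_{\ell+1}$ satisfies the hypothesis of the next stage. Put

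$$G_\ell=g+P_0+\dots+P_{\ell-1}+Z_\ell,\qquad\Phi_0=\mathrm{id},\qquad\Phi_{\ell+1}=\Psi^{(\ell)}\circ\Phi_\ell .$$

Then $G_0=F_k$, and (4) gives $\|\Phi_\ell-\mathrm{id}\|\le\varepsilon$. The difference

$$E_\ell=\Phi_{\ell+1}^\sharp G_{\ell+1}-\Phi_\ell^\sharp G_\ell$$

is supported in the ball of radius $8R_\ell/(1-\varepsilon)$. Its norm is at most $C_{\Phi_\ell}\delta_\ell$, where $\delta_\ell$ is the tolerance used at stage $\ell$. Both the ball and $\Phi_\ell$ are known before $\delta_\ell$ is chosen. Take $\delta_\ell$ so small that $C_{\Phi_\ell}\delta_\ell\le2^{-\ell-1}\eta$ on that ball, for all $t\in[0,1]$. Then $E=\sum_\ell E_\ell$ satisfies (5).

For $|\xi|<\ell$, the fields $P_\ell$ and $Z_\ell$ vanish and $\Psi^{(\ell)}$ is the identity. Also $|\Phi_\ell(\zeta)|\le2|\zeta|$. Hence, on every bounded set, the sequences $G_\ell$ and $\Phi_\ell$ are eventually constant.

It follows that $\sum_\ell P_\ell$ is a locally finite sum. It is therefore a local control field, and it defines $\tilde k$. The limit $\Psi$ of the $\Phi_\ell$ satisfies $\|\Psi-\mathrm{id}\|\le\varepsilon<1$, so it is a change of variables. Summing the $E_\ell$ gives $\Psi^\sharp F_{\tilde k}=F_k+E$. ∎

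*Proof of Theorem 1.* Only the quantitative statement needs proof. Let $\varphi(t,s,\zeta)$ be the flow of $F_k$, let $\mu=(\lambda+\lambda')/2$, and define

$$V(t,\zeta)=\sup_{\tau\ge0}e^{\mu\tau}\,|\varphi(t+\tau,t,\zeta)| .$$

By (2), $|\zeta|\le V\le C|\zeta|$, and the supremum can be restricted to $\tau\le(\log C)/(\lambda-\mu)$. Thus $V$ is continuous, and it is locally Lipschitz in $\zeta$, locally uniformly in $t$. By its definition,

$$V(t+\tau,\varphi(t+\tau,t,\zeta))\le e^{-\mu\tau}V(t,\zeta).$$

A partition of unity gives a continuous function $K>0$ such that $K(t,\zeta)$ is a Lipschitz constant of $V$ in its second argument near $(t,\zeta)$. It can be taken periodic in the periodic case. Apply Theorem 2 with

$$\eta=\frac{\mu-\lambda'}{K},\qquad\frac{1+\varepsilon}{1-\varepsilon}\,C\le C'.$$

Let $\zeta$ solve $\dot\zeta=F_k+E$. By Gronwall's inequality and (5), as $\tau\downarrow0$,

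$$|\zeta(t+\tau)-\varphi(t+\tau,t,\zeta(t))|\le\tau\,\eta(t,\zeta(t))\,|\zeta(t)|+o(\tau).$$

The upper right Dini derivative of $V(t,\zeta(t))$ is therefore at most $-\mu V+K\eta|\zeta|\le-\lambda'V$. So $\zeta$ exists for all later times, and $|\zeta(t)|\le Ce^{-\lambda'(t-s)}|\zeta(s)|$.

The solutions under $\tilde k$ are $\xi=\Psi_t(\zeta)$, and $(1-\varepsilon)|\zeta|\le|\xi|\le(1+\varepsilon)|\zeta|$. This gives (2) with $C'$ and $\lambda'$. ∎

The condition on the graph is exact.

**Proposition 2.** *Suppose that a graph and a nonempty set $\mathscr A$ violate Assumption 2. Then there is a linear network with this actuated set, satisfying Assumption 1, for which P₁ can be met at the origin but Problem 1 has no solution. If all nodes are actuated and the graph is weakly connected, each $f_i$ can be taken to depend only on node $i$ and its neighbours.*

*Proof.* For $i\in\mathscr A$, let $\mathscr S(i)$ consist of $i$ and the starting nodes of all paths to $i$ whose other nodes are actuated. Since Assumption 2 fails, there are $i\in\mathscr A$ and $l\notin\mathscr S(i)$.

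Give each node a scalar state $y_j$, and each actuated node a second state $z_j$, with

$$\dot z_j=u_j,\qquad\dot y_j=-y_j\quad(j\ne l),\qquad\dot y_l=y_l+z_i .$$

This linear system is stabilizable. The set $\mathscr S(i)$ contains all neighbours of its actuated members. Under P₂, its states therefore form a closed subsystem, which stays at zero if it starts there. Then $y_l(t)=e^ty_l(0)$, so P₁ fails.

For the last statement, a weakly connected graph that is not strongly connected has an edge from some $i$ to some $l$ with no path back. Use that pair. ∎

Combining Theorem 1 with Proposition 1 removes separability from the hypotheses of [1], for the following class of metrics.

**Corollary 1.** *Let Assumptions 1 and 2 hold, and let $M$ be a control-contraction metric without conjugate points as in Proposition 1, separable or not. Then Problem 1 is solvable for every target, with any positive rate below $\lambda$ and any overshoot above $\sqrt{\overline m/\underline m}$.*

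Theorem 2 also transfers other closed-loop properties.

**Corollary 2.** *Let Assumptions 1 and 2 hold. Let the target be constant, and let $k$ be a time-invariant smooth feedback law.*

1. *If $k$ makes the target globally asymptotically and locally exponentially stable, then so does some $1$-periodic local law.*
2. *Suppose that $\partial_{F_k}M+DF_k^\top M+M\,DF_k\preceq-2\lambda M$ for a smooth metric with $\underline mI\preceq M\preceq\overline mI$, $\underline m>0$. Then, for every $\lambda'\in(0,\lambda)$ and $C'>\sqrt{\overline m/\underline m}$, there is a $1$-periodic local law under which any two solutions satisfy $|x(t)-\hat x(t)|\le C'e^{-\lambda'(t-s)}|x(s)-\hat x(s)|$ for $t\ge s$.*

*Proof.* For item 1, converse Lyapunov theory [18, Ch. 4] provides two functions. The first is a smooth, proper, positive definite $V$ with $\partial_{F_k}V<0$ away from zero. The second is a positive definite quadratic $V_0$ with $\partial_{F_k}V_0\le-2cV_0$, $c>0$, on one of its sublevel sets $\mathbf U$.

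Take $v>0$ with $\{V\le v\}\subset\mathbf U$. Choose a time-independent $\eta$ so small that (5) implies $\partial_{F_k+E}V\le\frac12\partial_{F_k}V$ on $\{V\ge v\}$, and $\partial_{F_k+E}V_0\le-cV_0$ on $\mathbf U$. Every solution of $F_k+E$ then enters $\mathbf U$ and converges exponentially. The change of variables preserves these properties.

For item 2, adding $E$ changes the left-hand side of the matrix inequality by at most $\eta\,(|\zeta|\,|DM|+2\overline m)$ in norm. For a small time-independent $\eta$, the field $F_k+E$ therefore contracts in $M$ with rate $\lambda'$. The maps $\Psi_t$ change distances by factors between $1-\varepsilon$ and $1+\varepsilon$, which gives the claim for small $\varepsilon$. ∎

## IV. Illustration

Both examples use the undirected path $1-2-3$, with node 1 unactuated and the origin as target. Assumption 2 holds.

*Time dependence cannot be removed.* Let the node states be $y\in\mathbb R^2$, $(w,z)\in\mathbb R^2\times\mathbb R$ and $v\in\mathbb R^2$, with

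$$\dot y=y+w,\qquad\dot w=v,\qquad\dot z=u_2,\qquad\dot v=u_3 .$$

The centralized law $u_2=-z$, $u_3=-8y-7w-4v$ places all eigenvalues at $-1$. There is no sum-separable control-contraction metric. In such a metric, a variation of $y$ alone at the origin would be orthogonal to the input directions, and yet it expands.

No time-invariant smooth law satisfying P₂ stabilizes the origin. Indeed, choose $y\ne0$ in the kernel of the row vector $\frac{\partial k_2}{\partial y}(0)$. Since $k_3$ does not depend on $y$, the vector $(y,0,0,0)$ is an eigenvector of the linearized closed loop, with eigenvalue $1$.

Theorem 1 nevertheless applies. Because the network is linear, a single layer suffices:

$$u_2=-z+\sum_{\nu=1}^2\sqrt{2\nu\omega}\;y_\nu\cos\nu\omega t,\qquad u_{3,\nu}=-7w_\nu-4v_\nu-8\sqrt{2\nu\omega}\;z\sin\nu\omega t .$$

The computation leading to (6) applies, since products of different frequencies have zero mean. After a periodic linear change of variables, the closed-loop matrix differs from the centralized one by $O(\omega^{-1/2})$. The origin is therefore exponentially stable for large $\omega$.

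*Nonvanishing input matrices are not enough.* Let the node states be $y\in\mathbb R$, $w\in\mathbb R^3$ and $z\in\mathbb R$, with

$$\dot y=y^3+z^3+z,\qquad\dot w=-w+B_2(w)u_2,\qquad\dot z=u_3 .$$

Put $v=y+z$ and $p=1+y^2-yz+z^2$, so that $\dot y=-y+pv$. The centralized law

$$u_2=0,\qquad u_3=y-pv-v-py$$

gives $\dot v=-v-py$, and hence $\frac d{dt}(y^2+v^2)=-2(y^2+v^2)$. So P₁ holds for every $B_2$.

Node 3 does not measure $y$. Unless it reacts, a large $y$ escapes to infinity in a time of order $y(0)^{-2}$. If $B_2$ is a constant nonzero vector, Theorem 1 still gives one periodic local law that stabilizes all initial states exponentially.

Now take instead

$$B_2(w)=\big(1-w_2,\ w_1,\ 1-\theta(4\varrho)\big)^\top,\qquad\varrho=w_1^2+(w_2-1)^2 .$$

This field never vanishes, but Problem 1 has no solution. To see this, start from $w=0$ and $z=0$, so that $\varrho=1$. The derivative of $\varrho$ does not involve $u_2$, and $w_3$ stays zero while $\varrho\ge1/2$. Hence $w$ remains in a fixed compact set for a fixed time, whatever $u_2$ is.

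Under P₂, the input $u_3$ is a locally bounded function of $(t,w,z)$. So $|z|\le1$ on an interval $[0,t_1]$ that does not depend on $y(0)$, as long as the solution exists. On that interval $\dot y\ge y^3-2$. For large $y(0)$, the solution ceases to exist before $t_1$.

## V. Conclusion & Perspectives

Consider networks whose actuated nodes each have a constant input direction, form a strongly connected subgraph and together measure all other nodes. For these networks, the nearest-neighbour constraint is no obstacle to global exponential stabilization by smooth, memoryless, time-varying feedback. On this class, the value of a separable metric lies in its convex synthesis and in a controller that needs neither a clock nor signalling.

Three questions are left open. The first is quantitative: the proof gives no useful bound on input size, bandwidth or sensitivity to measurement noise, and it does not cover saturated inputs. The second concerns networks that are known to be stabilizable only by discontinuous feedback, as may happen for control-contraction metrics with conjugate points. The third is whether one law can serve all targets when each node knows only the target of its own neighbourhood.
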